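\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\title{A Residual Bound Simplifies Random Norming in Two-Stage Non-linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a pilot study of fixed size selects the dose for a large second stage, the precision of the maximum likelihood estimator (MLE) remains random in the limit. Lin, Flournoy and Rosenberger showed that the MLE is nevertheless asymptotically standard normal, in the mixing sense, when it is normed by any of three random information measures. We give a short proof that starts from the likelihood. The score equation forces the fitted second-stage mean to lie within $O(1/n)$ of the observed one. The random scale then cancels along each sample path, leaving a variable that is exactly standard normal and independent of the pilot. The only limit theorems needed are the strong law of large numbers and the classical Slutsky theorem.
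\end{abstract}

\section{Introduction}
In a two-stage adaptive design, the responses from the first stage determine the dose given in the second. If only the second stage is large, that dose never settles to a constant, and neither does the information per subject. Lane and Flournoy \cite{LF} found that, in nonlinear regression with normal errors, the limit law of the MLE is then a scale mixture of normals.

Following Barndorff-Nielsen and S{\o}rensen \cite{BS}, Lin, Flournoy and Rosenberger \cite[Theorem 4.3]{LFR} recovered a standard normal limit by using random norms. Their proof takes a first-order approximation of the MLE from \cite{LF}, strengthens the mixture limit to stable convergence, finds the limits of the norms, and applies a generalized Cram\'er--Slutsky theorem of Aldous and Eagleson \cite{AE}. Flournoy, May and Tommasi \cite{FMT} derive the mixture limit in the more general setting of vector parameters and several doses. They use uniform convergence of the least squares criterion, a second-order Taylor expansion of the score, and a stable martingale central limit theorem.

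This paper proves the theorem of \cite{LFR} without passing through the mixture limit. At the MLE, the scores of the two stages sum to zero. The first-stage score is bounded, so the second-stage score is bounded too, and the second-stage mean residual is $O(1/n)$. This observation takes the place of an expansion of the score, and no result on stable convergence is needed afterwards. The argument includes the consistency and the first-order approximation of the MLE, both of which are inputs to the proof in \cite{LFR}.

Several ingredients are familiar. Proving consistency by comparing a sum of squares with its value at the true parameter is standard [e.g., Jennrich \cite{Jen}, Wu \cite{Wu}], and our use of a difference quotient is the usual proof of the delta method. The exact normality of the standardized second-stage mean, given the first stage, is used in \cite{LF} and in \cite[Lemma 3.1]{LFR}, for whose proof the authors acknowledge E.~H\"ausler. Standardizing within a stage to remove an adaptive scale also underlies the work of Zhang, Janson and Murphy \cite{ZJM} on batched bandits.

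Section 2 sets out the model, and Section 3 defines mixing convergence and the norms. The proof is in Section 4. Section 5 checks the regularity conditions in examples and shows that the condition on the second derivative cannot be omitted. Section 6 notes two by-products.

\section{The Model}
Stage $i$ treats $n_i\ge1$ subjects at dose $x_i\in[a,b]$, and the responses are
\begin{equation}\label{model}
y_{ij}=\eta(x_i,\theta)+\epsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,2.
\end{equation}
The errors $\epsilon_{11},\dots,\epsilon_{1n_1},\epsilon_{21},\epsilon_{22},\dots$ are independent $N(0,\sigma^2)$. The dose $x_1$ is fixed, and $x_2$ is measurable with respect to the $\sigma$-field $\mathcal G$ of the first-stage data. This includes every rule $x_2=x_2(\bar y_1)$, where a bar denotes a stage mean. The true parameter $\theta$ is an interior point of an interval $\Theta$, and $t$ denotes a general point of $\Theta$. We put $n=n_1+n_2$. All limits are taken as $n_2\to\infty$ with $n_1$ fixed.

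Write $\eta_i(t)=\eta(x_i,t)$, and use dots for derivatives in $t$. We assume that, for every dose that can occur,
\begin{itemize}
\item[(A1)] $\eta_1$ and $\eta_2$ are twice differentiable on $\Theta$, and $\dot\eta_2(\theta)\ne0$;
\item[(A2)] $\eta_2(t_k)\to\eta_2(\theta)$ implies $t_k\to\theta$.
\end{itemize}
Both follow from the assumptions in \cite{LFR} that $\eta$ is twice differentiable and $\dot\eta\neq0$, because a function with nonvanishing derivative on an interval is strictly monotone and has a continuous inverse. That paper also invokes ``common regularity conditions'' without listing them. We need one such condition, and only for the observed information:
\begin{itemize}
\item[(A3)] $\ddot\eta_1$ and $\ddot\eta_2$ are bounded in a neighborhood of $\theta$.
\end{itemize}
The bound and the neighborhood may depend on the dose, so continuity of $\ddot\eta(x,\cdot)$ suffices.

Let $r_i(t)=\bar y_i-\eta_i(t)$ be the mean residual of stage $i$. Then $r_i(\theta)=\bar\epsilon_i$ and
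\begin{equation}\label{basic}
\eta_2(t)-\eta_2(\theta)=\bar\epsilon_2-r_2(t).
\end{equation}
The likelihood is proportional to $\exp\{-Q_n(t)/(2\sigma^2)\}$ and the score is $S_n(t)$, where
\[
Q_n(t)=n_1r_1(t)^2+n_2r_2(t)^2,\qquad
\sigma^2S_n(t)=n_1r_1(t)\dot\eta_1(t)+n_2r_2(t)\dot\eta_2(t).
\]
The MLE $\hat\theta_n$ is any measurable choice of a minimizer of $Q_n$ over $\Theta$.

\section{Mixing Convergence and Random Norms}
For an event $E$ with $P(E)>0$, let $P_E=P(\,\cdot\mid E)$. We write $T_n\xrightarrow{d}N(0,1)$ \emph{(mixing)} if $T_n$ converges in distribution to $N(0,1)$ under $P_E$ for every such $E\in\mathcal G$. Since $\mathcal G\supset\sigma(\bar y_1)$, this implies mixing in the sense of \cite{LFR}.

The norms in \cite{LFR} are the following three measures of information. Put $s_i^2=n_i^{-1}\sum_j(\epsilon_{ij}-\bar\epsilon_i)^2$, so that $\sum_j[y_{ij}-\eta_i(t)]^2=n_i[s_i^2+r_i(t)^2]$.
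\begin{enumerate}
\item The \textbf{observed information} is $-\dot S_n$:
\begin{equation}\label{obs}
j_n(t)=\sum_{i=1}^2\frac{n_i}{\sigma^2}\big[\dot\eta_i(t)^2-r_i(t)\ddot\eta_i(t)\big].
\end{equation}
\item The subject-wise \textbf{incremental observed information} is the sum of the squared scores of the individual subjects:
\begin{equation}\label{incobs}
J_n^{\mathcal D}(t)=\sum_{i=1}^2\frac{n_i}{\sigma^2}\,\dot\eta_i(t)^2\,\frac{s_i^2+r_i(t)^2}{\sigma^2}.
\end{equation}
\item The \textbf{incremental expected information} is the sum of the conditional variances of the score increments. Increments by subject ($\mathcal D$) and by stage ($D$) give the same value:
\begin{equation}\label{incexp}
I_n^{\mathcal D}(t)=I_n^{D}(t)=\sum_{i=1}^2\frac{n_i}{\sigma^2}\,\dot\eta_i(t)^2.
\end{equation}
\end{enumerate}
If the MLE does not exist or a norm is negative, the normed MLE may be given any value. The proofs show that, almost surely, this happens for only finitely many $n_2$.

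\section{Standard Normal Limits from a Residual Bound}
\subsection{The Second-Stage Residual}
By the strong law of large numbers, the event
\[
\Omega_0=\{\bar\epsilon_2\to0,\ s_2^2\to\sigma^2\}
\]
has probability one. We argue at a fixed outcome in $\Omega_0$. The first-stage data and $x_2$ are then constants, and $\eta_2$ is a fixed function.

\begin{lemma}\label{residual}
Assume (A1) and (A2). At every outcome in $\Omega_0$, the MLE exists for large $n_2$, and
\[
\hat\theta_n\to\theta,\qquad r_2(\hat\theta_n)=O(1/n_2).
\]
\end{lemma}
\begin{proof}
Every $t$ with $Q_n(t)\le Q_n(\theta)$ satisfies
\[
r_2(t)^2\le\frac{n_1}{n_2}\bar\epsilon_1^{\,2}+\bar\epsilon_2^{\,2}\longrightarrow0.
\]
By \eqref{basic} and (A2), the set of such $t$ shrinks to $\theta$. So for large $n_2$ the continuous function $Q_n$ attains its minimum, and $\hat\theta_n\to\theta$. Eventually $\hat\theta_n$ is interior to $\Theta$ and $\dot\eta_2(\hat\theta_n)\neq0$, and then the equation $S_n(\hat\theta_n)=0$ reads
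\[
n_2r_2(\hat\theta_n)=-n_1r_1(\hat\theta_n)\,\frac{\dot\eta_1(\hat\theta_n)}{\dot\eta_2(\hat\theta_n)}.
\]
By continuity, the right side has a finite limit.
\end{proof}

\subsection{Cancellation of the Random Scale}
\begin{theorem}[Lin, Flournoy and Rosenberger]\label{main}
Under model \eqref{model}, assume (A1) and (A2). Let $H_n$ be $J_n^{\mathcal D}(\hat\theta_n)$, or $I_n^{\mathcal D}(\hat\theta_n)=I_n^D(\hat\theta_n)$, or, if (A3) holds, $j_n(\hat\theta_n)$. Then
\[
H_n^{1/2}(\hat\theta_n-\theta)\xrightarrow{d}N(0,1)\quad(\text{mixing}).
\]
\end{theorem}
\begin{proof}
Put $\beta=\dot\eta_2(\theta)$ and $Z_n=\sgn(\beta)\sqrt{n_2}\,\bar\epsilon_2/\sigma$, and fix an outcome in $\Omega_0$. Evaluate \eqref{obs}--\eqref{incexp} at $\hat\theta_n$ and apply Lemma~\ref{residual}. The first-stage term is bounded. In the second-stage term, $\dot\eta_2\to\beta$, $r_2\to0$ and $s_2^2\to\sigma^2$, and in \eqref{obs} the factor $\ddot\eta_2$ is bounded. Hence, for each norm,
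\[
\sigma^2H_n/n_2\to\beta^2.
\]
By \eqref{basic} and the definition of the derivative, $\bar\epsilon_2-r_2(\hat\theta_n)=\beta_n(\hat\theta_n-\theta)$ with $\beta_n\to\beta$; take $\beta_n=\beta$ if $\hat\theta_n=\theta$. Therefore, for large $n_2$,
\begin{equation}\label{cancel}
H_n^{1/2}(\hat\theta_n-\theta)
=\underbrace{\frac{(\sigma^2H_n/n_2)^{1/2}}{\sgn(\beta)\,\beta_n}}_{\to\,1}
\bigg(Z_n-\underbrace{\frac{\sgn(\beta)\sqrt{n_2}\,r_2(\hat\theta_n)}{\sigma}}_{\to\,0}\bigg).
\end{equation}

Now let $E\in\mathcal G$ with $P(E)>0$. The variable $\sqrt{n_2}\,\bar\epsilon_2/\sigma$ is $N(0,1)$ and independent of $\mathcal G$, while $\sgn(\beta)$ is $\mathcal G$-measurable. By symmetry, $Z_n$ is exactly $N(0,1)$ under $P_E$. Since $P_E(\Omega_0)=1$ and the two limits marked in \eqref{cancel} are constants, the classical Slutsky theorem, applied under $P_E$, gives the result.
\end{proof}

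\subsection{Other Readings of the Statement}
The theorem is now proved. The same argument covers two variants of it.

First, one may assume $\dot\eta_2\ne0$ only at the true value, and take $\hat\theta_n$ to be a weakly consistent root of the score equation. Then (A2) is unnecessary, since it served only to give existence and consistency. The remaining steps hold with limits and bounds in probability.

Second, the limit holds under $P_E$ for every event $E$ of positive probability in the $\sigma$-field of the entire experiment. This follows by a standard argument going back to R\'enyi \cite{Ren}. If $E$ depends only on $\mathcal G$ and $\epsilon_{21},\dots,\epsilon_{2k}$, replace $Z_n$ in \eqref{cancel} by $\sgn(\beta)\sum_{j=k+1}^{n_2}\epsilon_{2j}/(\sigma\sqrt{n_2-k})$. This variable is $N(0,1)$ under $P_E$ and differs from $Z_n$ by $o_p(1)$. As $k$ varies, these events form a generating algebra. A general $E$ can therefore be replaced by such an event $E'$ with $P(E\triangle E')$ arbitrarily small, and the error made is uniform in $n$.

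\section{Examples}
\subsection{Logistic and Exponential Regression Models}
The four models studied in \cite{LFR} have doses in $[0.25,4]$ and the following mean functions.
\begin{center}
\begin{tabular}{lll}
\toprule
Model & $\eta(x,t)$ & $\dot\eta(x,t)$\\
\midrule
Logistic-location & $(1+e^{x-t})^{-1}$ & $\eta(1-\eta)$\\
Logistic-scale & $(1+e^{tx})^{-1}$ & $-x\eta(1-\eta)$\\
Exponential-location & $e^{t-x}$ & $\eta$\\
Exponential-scale & $e^{-tx}$ & $-x\eta$\\
\bottomrule
\end{tabular}
\end{center}
Each is smooth in $t$ with nonvanishing derivative. Thus (A1)--(A3) hold, and Theorem~\ref{main} applies to every rule for selecting $x_2$.

\subsection{A Model with Unbounded Second Derivative}
This example is not used in the proof. It shows that the assertion about $j_n$ is false under twice differentiability and $\dot\eta\ne0$ alone, so that any proof needs a condition such as (A3).

Take $\Theta=[-\frac12,\frac12]$, $\theta=0$, $\sigma=1$, $n_1=1$, $x_1=1$, $x_2\equiv0$ and
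\[
\eta(x,t)=t+x\int_0^tu^2\sin(u^{-4})\,du,\qquad x\in[0,1].
\]
Then $\frac34\le\dot\eta\le\frac54$, $\ddot\eta_1(0)=0$, and $\ddot\eta_1(t)=2t\sin(t^{-4})-4t^{-3}\cos(t^{-4})$ for $t\ne0$. Write $m=n_2$ and condition on a value $\bar y_1\ne0$. The score equation is $m\bar y_2=G(t)$, where $G(t)=mt-r_1(t)\dot\eta_1(t)$ is now nonrandom and $G'=j_n$. Lemma~\ref{residual} gives $\sqrt m\,\hat\theta_n\xrightarrow{d}N(0,1)$.

Fix $K>0$ and let
\[
A=\{t:\ 0<|t|\le Km^{-1/2},\ |j_n(t)|\le Km\}.
\]
Since $r_1(0)\ne0$, equation \eqref{obs} gives $\ddot\eta_1=O(m)$ uniformly on $A$. Hence $|\cos(t^{-4})|\le\gamma$ on $A$, with $\gamma=O(m^{-1/2})$. In any interval of length $\pi$, the set $\{v:|\cos v|\le\gamma\}$ has measure at most $\pi\gamma$. Substituting $v=t^{-4}$ bounds the Lebesgue measure of $A$:
\[
|A|\le\frac{\pi\gamma}{2}\sum_{k\ge0}\big(m^2K^{-4}+k\pi\big)^{-5/4}=O(1/m).
\]
As $G$ is continuously differentiable away from $0$, it follows that $|G(A)|\le\int_A|G'|=O(1)$. The density of $m\bar y_2$ is at most $m^{-1/2}$, so for large $m$,
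\[
P(\hat\theta_n\in A)\le P\big(m\bar y_2\in G(A)\big)=O(m^{-1/2}).
\]
Because $K$ is arbitrary and $\sqrt m\,\hat\theta_n$ has a normal limit, $|j_n(\hat\theta_n)|/m\to\infty$ in probability. Consequently $|j_n(\hat\theta_n)|^{1/2}|\hat\theta_n-\theta|\to\infty$ in probability. Averaging over $\bar y_1$ gives the same conclusion unconditionally.

\section{Discussion}
With one parameter and one second-stage dose, the MLE reproduces the second-stage mean up to $O(1/n)$. The slope that converts an error in that mean into an error in $\theta$ is also the slope that appears in each norm, and the two cancel in \eqref{cancel}. The argument relies on this structure. It does not cover the general designs of \cite{FMT}, which may have more doses than parameters.

The score equation also explains why the stage-wise incremental observed information is not a usable norm. This measure is $J_n^D=D_1^2+D_2^2$, where $D_i=n_ir_i\dot\eta_i/\sigma^2$. At the MLE, $D_2=-D_1$ for large $n_2$, so $J_n^D(\hat\theta_n)\to2D_1(\theta)^2$ almost surely. The scaled $\chi^2$ limit for $n^{-1}J_n^D$ in \cite[Lemma 4.1(3)]{LFR} is therefore valid at $\theta$, but at $\hat\theta_n$ the limit is zero. The main theorem of that paper does not depend on this statement.

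Finally, Lin, Flournoy and Rosenberger raise the question of other error distributions. Suppose the errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. Keep the least squares estimator $\hat\theta_n$ and the formulas \eqref{obs}--\eqref{incexp}. Everything up to and including \eqref{cancel} is unchanged. Splitting $E$ according to the sign of $\beta$ and applying the ordinary central limit theorem gives $Z_n\xrightarrow{d}N(0,1)$ under $P_E$. Theorem~\ref{main} thus holds for least squares without normality.

\end{document}
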